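# Constant-Factor Mechanism Design for Fresh Data Acquisition with Independent Multi-Dimensional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination buys updates about $M$ processes from $I$ strategic sources. It minimizes its expected payments plus its age-of-information (AoI) costs. The optimal mechanism is known for one process, where each source has one private sampling cost. We study the multi-dimensional problem, in which each source has a private cost for every process. We assume that the costs are independent and lie in a bounded interval away from zero, that update frequencies are uncapped, and that AoI costs grow at most like a power $\alpha$ of the age. We construct a Bayesian incentive compatible mechanism whose cost is within a factor $O(1+\alpha)$ of optimal. The factor does not depend on $I$, $M$, the cost range, or the priors. For finitely supported priors and fixed $\alpha$, the mechanism can be computed and run with polynomially many real-arithmetic operations. We also show that separate auctions for the processes can lose a factor of order $M^{\alpha/(1+\alpha)}$, for fixed $\alpha$ and only two sources. The same holds for all dominant-strategy, ex post individually rational mechanisms.

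## I. Introduction

Crowd-sensing platforms keep track of many things at once, such as the traffic on many roads or the prices at many gas stations. Each of these processes has its own age of information [2]. A contributor may find one of them cheap to sample and another expensive, and the platform observes neither cost.

Zhang, Arafa, Wei, and Berry [1] introduced private sampling costs into fresh data markets. They derived the optimal mechanism for one process from Myerson's theory [3], and quantized it to reduce computation. Their method needs each source's private information to be one number. With many processes it is a vector, which raises the following question.

**Question 1.** *How should a destination buy fresh data about many processes from sources whose cost vectors are private?*

### A. Challenges and Solution Approach

One could run the mechanism of [1] once per process. This pays each source $M$ separate information rents, and we show that it can be polynomially more expensive than necessary.

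The theory of multi-item selling recovers such rents through entry fees [8]–[11]. Its guarantees allow a constant fraction of trade to be lost. A destination cannot afford this: if its AoI cost is unbounded, then leaving a process unserved with any positive probability has infinite cost. Linear programming over type spaces avoids this problem, but each source has exponentially many types.

**Question 2.** *Can a computationally efficient mechanism come within a constant factor of the minimum cost, for any numbers of sources and processes?*

We answer yes for independent costs and AoI costs of polynomial growth. The main step is to preserve the *distribution* of each update rate. We cut a source's payoff function in an arbitrary mechanism into level slices, and use an entropy inequality to replace each slice by explicit contracts. The resulting rates dominate the original ones in the increasing concave order, and the payment grows by a constant factor.

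Under the assumptions of Section III, our contributions are as follows.

- *Characterization of the Optimal Cost.* A convex program without incentive constraints determines the optimal cost within a factor $O(1+\alpha)$. The priors need not be regular or symmetric (Theorems 1 and 2).
- *Efficient Mechanism Design.* Each feasible point of the program gives an exactly truthful Bayesian mechanism. For finite supports and fixed $\alpha$, this yields a constant-factor approximation in polynomially many operations (Theorem 3).
- *Performance Comparison.* Separate auctions, and dominant-strategy mechanisms with ex post individual rationality, can lose a polynomial factor (Theorem 4). A simpler version of our mechanism loses $O((1+\alpha)\log 2I)$ (Corollary 1).

Section II reviews related work and Section III gives the model. Section IV builds contracts for one source, and Section V combines them. Section VI makes the comparisons and Section VII concludes. Proofs are in the appendices.

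## II. Related Work

**Fresh Data Markets:** The closest work is [1], whose economic antecedents are the one-parameter procurement models of [4], [5]. Wang, Gao, and Huang [6] treat many platforms and points of interest with time-varying private information. They maximize social welfare, so information rents are not a cost in their objective.

**Approximately Optimal Mechanism Design:** Armstrong [8] used fixed fees to extract surplus over many products. For independent additive values, simple mechanisms earn a constant fraction of the optimal revenue from one buyer [9] or many buyers [10], [11]. In particular, dominant strategies lose only a constant factor there, in contrast to Theorem 4. Goldner, Lundy, and Tsilivis [12] recently obtained a constant factor for consumer utility. These are all maximization problems.

**Multi-Dimensional Procurement:** Minooei and Swamy [13] minimize payments in covering problems, and Bhawalkar et al. [14] maximize value under a budget. Both use programs that enumerate types. Neogi, Pashkovich, and Swamy [15] study prior-free budget-feasible mechanisms. We know of no earlier constant-factor guarantee for cost minimization with several multi-item sellers in time polynomial in the description of the marginal priors.

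**Tools:** We use Rochet's convex description of truthfulness [7], reduced forms [16]–[18], and Strassen's coupling theorem [19], [20]. Our first contract smooths the entry fees of [8]–[11]. The doubly exponential scale of our layers is borrowed from chaining [22].

## III. System Model and Problem Formulation

### A. System Model

*1) Updates and AoI Costs:* Source $i\in\{1,\dots,I\}$ updates process $j\in\{1,\dots,M\}$ at a rate $f_{ij}\ge0$. As in [1], updates are verifiable, are generated at will, and arrive instantly. Unlike [1], we impose no maximal frequency.

Process $j$ has a non-decreasing AoI cost $g_j(\Delta)$, positive for $\Delta>0$. We assume that, for some $\alpha>0$,
$$g_j(\lambda\Delta)\le\lambda^\alpha g_j(\Delta)\qquad\text{for all }\lambda\ge1. \tag{1}$$
This includes the power costs used in the examples of [1].

Equally spaced updates are optimal at a given total rate $f$ [1, Lemma 1], so we work directly with rates. The average AoI cost is $H_j(f)=f\int_0^{1/f}g_j(\Delta)\,d\Delta$, with $H_j(0)$ defined as a limit. The function $H_j$ is convex and non-increasing, and
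$$H_j(\rho f)\le\rho^{-\alpha}H_j(f)\qquad\text{for }0<\rho\le1. \tag{2}$$

*2) Private Information:* Source $i$ privately knows its costs per update, $c_i=(c_{i1},\dots,c_{iM})$. All $c_{ij}$ are independent. Their priors are known and are arbitrary distributions on $[\underline c,\bar c]$, where $\underline c>0$. The type space of a source is the product of the supports of its priors.

### B. Problem Formulation

A mechanism $m$ maps reports, possibly at random, to rates $f_{ij}$ and payment rates $h_i$. Write $x_i(c_i)=\mathbb E[f_i\mid c_i]$ and $\bar h_i(c_i)=\mathbb E[h_i\mid c_i]$. We take these interim functions to be bounded. Bayesian incentive compatibility (IC) and interim individual rationality (IR) require
$$u_i(c_i)\triangleq\bar h_i(c_i)-c_i\cdot x_i(c_i)\ \ge\ \max\{0,\ \bar h_i(c_i')-c_i\cdot x_i(c_i')\}$$
for all types $c_i,c_i'$. The mechanism is *ex post IR* if truthful payoffs are non-negative at every profile. The destination's cost is
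$$J(m)=\underbrace{\mathbb E\sum_jH_j\Big(\sum_if_{ij}\Big)}_{\mathrm{Age}(m)}+\underbrace{\mathbb E\sum_ih_i}_{\mathrm{Pay}(m)}.$$
Let $J^*$ be its infimum over all IC and IR mechanisms. Throughout, $\lesssim$ hides only absolute constants.

## IV. Single-Source Contracts

In this section we fix a source and drop the index $i$. A *contract* is a pair $(u,x)$ in which $u\ge0$ is convex, $x\ge0$, and $-x(c)$ is a subgradient of $u$ at $c$. It requests the rates $x(c)$ and pays $u(c)+c\cdot x(c)$. The subgradient inequality says that truthful reporting is optimal [7]. Sums of contracts are contracts.

### A. Quantization

Fix a process and let $C(z)=\mathbb E[c\,\mathbf 1\{c\le z\}]$ for its cost $c$. For each integer $s$, put $b_s=4^s\underline c/2$ and $z_n=(2-2^{-n})b_s$. Let $n_s$ be the least $n\ge0$ with $C(z_{n+1})\le2C(z_n)$. It exists because $C$ is bounded.

We call $t_s=z_{n_s}$ a *threshold of class* $n_s$. *Cell* $s$ is the interval $(t_{s-1},t_s]$, and $D_s$ is its probability. Let $S$ be the least integer with $b_{S-1}\ge\bar c$. Only cells $1,\dots,S-1$ can have positive probability.

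**Lemma 1.** *Let $n=n_s$ and $\varepsilon_n=2^{-n-2}$. Then:*

*(a) $t_s\ge2t_{s-1}$, and $t_s\le2\cdot4^k\,t_{s-k}$ for $k\ge1$;*

*(b) $C((1+\varepsilon_n)t_s)\le2C(t_s)$ and $C(t_{s-1})\le4\varepsilon_nC(t_s)$;*

*(c) $D_{s-1}\le2^{6-n}(D_{s-1}+D_s)$.*

The proof is in Appendix A. We add the subscript $j$ to these quantities when the process matters.

### B. Schedules and Budgets

A *schedule* is an array $d=(d_{js})\ge0$ with $1\le s\le S$. It represents offers to buy rate $d_{js}$ on process $j$ at unit price $t_{js}$. Its rates, rents, and expected sampling cost are
$$y_j(c_j)=\sum_sd_{js}\mathbf 1\{c_j\le t_{js}\},\qquad R_j(c_j)=\sum_sd_{js}(t_{js}-c_j)^+,\qquad L(d)=\sum_{j,s}d_{js}C_j(t_{js}).$$
We write $y_{js}$ for the value of $y_j$ on cell $s$.

Making the offers separately costs $L(d)+\sum_j\mathbb ER_j$. We will instead pay mainly for the fluctuations of the rents. For $\ell\ge2$ define
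$$\Theta_\ell(a)=(1-1/\ell)\,a+1/\ell-a^{1-1/\ell},\qquad a\ge0.$$
This function is convex and non-negative, vanishes at $1$, and is 1-Lipschitz on $[1/2,\infty)$. Since $a^{-1/\ell}\ge1-(\ln a)/\ell$,
$$\Theta_\ell(a)\le(a\ln a-a+1)/\ell. \tag{3}$$

**Definition 1 (Budget).** A number $\sigma>0$ is an *$\ell$-budget* for $d$ if, with $a_j=1+(R_j-\mathbb ER_j)/\sigma$,
$$L(d)\le\frac{\sigma}{100},\qquad\max_j\mathbb ER_j\le\frac\sigma2,\qquad\sum_j\mathbb E\,\Theta_\ell(a_j)\le\frac1{100}.$$
Let $\sigma_\ell(d)$ be the infimum of all $\ell$-budgets.

Note that $a_j\ge1/2$ and $\mathbb Ea_j=1$. The function $\sigma_\ell$ is the gauge of a closed convex set containing $0$. Hence it is positively homogeneous and subadditive, and $\sigma_\ell(d)$ is itself a budget when positive. The Lipschitz property gives
$$\sigma_\ell(d)\lesssim L(d)+\sum_j\mathbb ER_j. \tag{4}$$

### C. Soft Entry Fee

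Let $\sigma$ be a 2-budget for $d$, and put $Z=\sum_j(a_j-1)$. An entry fee equal to the expected total rent would leave the payoff $\sigma Z^+$ and exclude the source when $Z<0$. We slow the source down instead:
$$\rho=\min\{1,e^{Z/(1+\alpha)}\},\qquad x_j=\rho\,y_j,\qquad u=\sigma\int_{-\infty}^Z\min\{1,e^{z/(1+\alpha)}\}\,dz. \tag{5}$$

**Lemma 2.** *Equation (5) defines a contract with expected payment at most $(\alpha+2)\sigma$. Moreover, $\mathbb E[\rho^{-\alpha}\mid c_j]\le3$ for every $j$.*

The proof is in Appendix B.

### D. Bundle Offers

When there are many sources, the destination can rely on each of them only occasionally. The second contract uses this freedom.

Let $\ell\ge16$. Suppose that $d$ uses only thresholds of one class $n$, and let $\sigma$ be an $\ell$-budget for $d$. A *bundle* $T$ is a set of pairs $(k,s)$ with at most one pair per process. We write $k\notin T$ if process $k$ does not occur in it. Its weight is
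$$\omega(T)=\prod_{(k,s)\in T}\frac{t_{ks}d_{ks}}\sigma\ \prod_{k\notin T}\Big(1-\frac{\mathbb ER_k}\sigma\Big).$$
For each $T$, offer the payment $(1+\varepsilon_n)\sigma\omega(T)$ for the rates $\sigma\omega(T)/t_{ks}$, $(k,s)\in T$. The source accepts every offer on which it does not lose money. This is a contract with
$$u(c)=\sigma\sum_T\omega(T)\Big(1+\varepsilon_n-\sum_{(k,s)\in T}\frac{c_k}{t_{ks}}\Big)^+. \tag{6}$$

**Lemma 3.** *Contract (6) has expected payment at most $2\sigma$. For every $j$ there is a function $\eta_j\ge0$ of $c_{-j}$ alone such that*
$$x_j\ge y_j\eta_j,\qquad\mathbb E\eta_j\ge\tfrac12,\qquad\eta_j\le\min\{\Lambda_j,e^{\ell+1}\},\quad\text{where }\Lambda_j=\prod_{k\ne j}a_k.$$

The proof is in Appendix C. The contract supplies at least half of $y_j$ on average, but this supply may be concentrated on an event of probability about $e^{-\ell}$.

## V. Multi-Source Mechanism

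### A. Mechanism Optimization Problem

Fix an integer $N\ge0$, and index *layers* by $r=0,\dots,N$. Set
$$\ell_0=2,\qquad\ell_r=2^{r+3}\ \text{ and }\ \pi_r=2e^{-2\ell_r}\quad(r\ge1),\qquad\pi_0=1-\sum_{r=1}^N\pi_r\ge\tfrac12.$$
For each process $j$, source $i$ will receive a *label* $\theta_{ij}=(s,r)$, which has probability $D_{ijs}\pi_r$. Labels are independent across sources.

A *selection rule* for process $j$ picks one source as a randomized function of the $I$ labels. Its *reduced form* lists the probabilities $w_{ij}(\theta)$ that source $i$ is picked given $\theta_{ij}=\theta$. The reduced forms make up a polytope $\mathcal W_j$.

The variables of our program are the reduced forms $w_j\in\mathcal W_j$ and one schedule $d_i^r$ per source and layer. Let $d_i^{r,n}$ be the part of $d_i^r$ on thresholds of class $n$. Define the *rate allowances*
$$q_{ij}(s,0)=y^0_{ijs},\qquad q_{ij}(s,r)=y^0_{ijs}+\frac{y^r_{ijs}}{2\pi_r}\quad(r\ge1).$$
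The program minimizes $\mathsf A+\mathsf P$, where $\mathsf P=\sum_i\mathsf P_i$ and
$$\mathsf A=\sum_{i,j}\mathbb E_\theta\Big[w_{ij}(\theta)\,H_j\Big(\frac{q_{ij}(\theta)}{w_{ij}(\theta)}\Big)\Big],\qquad\mathsf P_i=\sigma_2(d_i^0)+\sum_{r=1}^N\sum_n\sigma_{\ell_r}(d_i^{r,n}). \tag{7}$$
Terms with $w_{ij}(\theta)=0$ are zero. The program is convex, because perspectives of convex functions are convex.

### B. The Layered Mechanism

Take a feasible point of (7). Give source $i$ the soft entry fee for $d_i^0$ and a bundle contract for each $d_i^{r,n}$ with $r\ge1$, using the budgets in (7). Contracts with budget zero are omitted, and $\rho_i=1$ if the fee is omitted. Let $(u_i,x_i)$ be the sum of these contracts.

**Definition 2 (Layered Mechanism).** Given the reports $c$, do the following.

1. For each $i$ and $j$, let $s$ be the cell of $c_{ij}$. Draw a layer, choosing $r\ge1$ with probability
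$$\pi_r\sum_n\frac{y^{r,n}_{ijs}}{y^r_{ijs}}\cdot\frac{\eta^{r,n}_{ij}(c_{i,-j})}{\mathbb E\eta^{r,n}_{ij}}, \tag{8}$$
or $\pi_r$ if $y^r_{ijs}=0$. Otherwise choose $r=0$. Set $\theta_{ij}=(s,r)$.
2. For each $j$, pick a source by a rule with reduced form $w_j$. Reports in cells of probability zero are never picked. The picked source $i$ updates process $j$ at rate $\rho_i\,q_{ij}(\theta_{ij})/w_{ij}(\theta_{ij})$.
3. Add to each $f_{ij}$ the amount, depending only on $c_i$, that raises its interim mean to $x_{ij}(c_i)$.
4. Pay source $i$ the amount $u_i(c_i)+c_i\cdot f_i$.

**Theorem 1.** *For every feasible point of (7), the layered mechanism is well defined, IC, and ex post IR. It satisfies $\mathrm{Age}\le6\mathsf A$ and $\mathrm{Pay}\le(\alpha+2)\mathsf P$.*

The proof is in Appendix D.

### C. Approximate Optimality

The converse rests on the following structural lemma, which does not involve the AoI costs.

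**Lemma 4 (Domination).** *There is an absolute constant $K$ with the following property. Let $(x_i,\bar h_i)$ be the interim rule of source $i$ in any IC and IR mechanism. For all sufficiently large $N$, there are schedules $d_i^0,\dots,d_i^N$ with $\mathsf P_i\le K\,\mathbb E\bar h_i$ and*
$$\mathbb E\min\{q_{ij}(\theta),\lambda\}\ \ge\ \mathbb E\min\{x_{ij}(c_i),\lambda\}\qquad\text{for all }j\text{ and all }\lambda\ge0. \tag{9}$$
*For finite supports, it suffices that $e^{-8\ell_{N+1}}$ is smaller than the probability of every type $c_i$.*

The proof is in Appendix E. It slices $u_i$ at quantiles of doubly exponentially small probability. A higher slice has more entropy, so it can support more rate per unit of rent. It also supplies that rate more rarely. The layers of the mechanism reproduce this tradeoff.

**Theorem 2.** *For every IC and IR mechanism $m$ and every $N$ as in Lemma 4, program (7) has a feasible point with $\mathsf A\le\mathrm{Age}(m)$ and $\mathsf P\le K\,\mathrm{Pay}(m)$. Consequently, there is a layered mechanism $m'$ with*
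$$\mathrm{Age}(m')\le6\,\mathrm{Age}(m),\qquad\mathrm{Pay}(m')\le K(\alpha+2)\,\mathrm{Pay}(m).$$
*In particular, some layered mechanism has cost $\lesssim(1+\alpha)J^*$.*

The proof is in Appendix F.

### D. Computational Complexity

Suppose that the priors have finite supports. The input lists the supports and probabilities of the $IM$ marginal priors and the numbers $H_j(1)$, all rational. We count each real-arithmetic operation, random draw, and evaluation of $\exp$, $\ln$, or $H_j$ as one step.

**Theorem 3.** *For finite supports and fixed $\alpha$, an IC and ex post IR mechanism of cost $\lesssim(1+\alpha)J^*$ can be computed and run in a number of steps polynomial in the input length.*

The proof is in Appendix G. Neither the types nor the bundles are enumerated, and IC holds exactly.

## VI. Performance Comparison

### A. Benchmarks

A *separate* mechanism runs an IC and IR mechanism for each process, using only the reports about that process. A *dominant-strategy* mechanism makes truthful reporting optimal whatever the other sources report. It may be randomized, in which case incentives and ex post IR are evaluated in expectation over its coins.

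**Theorem 4.** *For every $\alpha>0$ and $M\ge2$, there is an instance with two sources, identically distributed costs, and $H_j(f)=f^{-\alpha}$, in which $J^*\lesssim(1+\alpha)/M$. In this instance every separate mechanism, and every dominant-strategy ex post IR mechanism, costs at least $M^{-1/(1+\alpha)}/32$.*

The proof is in Appendix H. For linear AoI costs the loss is of order at least $\sqrt M$. Thus the Bayesian notion of truthfulness in Theorem 3 cannot be strengthened to dominant strategies while keeping ex post IR.

### B. Entry Fees Alone

When $N=0$, the mechanism has no bundles. It uses one selection rule per process and one soft entry fee per source.

**Corollary 1.** *Some layered mechanism with $N=0$ has cost $\lesssim(1+\alpha)\ln(2I)\,J^*$.*

The proof is in Appendix I.

## VII. Conclusions

With independent costs, uncapped frequencies, and AoI costs of polynomial growth, multi-dimensional fresh data acquisition admits a constant-factor mechanism for any numbers of sources and processes. The absolute constant in our proof is large, and we have not tried to optimize it.

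We have not treated frequency caps, correlated costs, or exponential AoI costs. We also leave open whether the logarithm in Corollary 1 is needed.

## Appendix A: Proof of Lemma 1

Part (a) follows from $b_s\le t_s<2b_s$. The first claim of (b) follows from $z_{n+1}\ge(1+\varepsilon_n)z_n$ and the choice of $n$. Minimality of $n$ gives $C(t_s)\ge2^nC(b_s)\ge2^nC(t_{s-1})$, which is the second claim.

Part (c) is trivial for $n=0$. For $n\ge1$ we have $C(t_s)\le2(C(t_s)-C(t_{s-1}))\le2t_sD_s$. Therefore
$$t_{s-2}D_{s-1}\le C(t_{s-1})\le2^{1-n}t_sD_s\le2^{6-n}t_{s-2}D_s.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

The function $\sigma Z$ is convex in $c$, with subgradient $-y$. The integral in (5) is convex and increasing in $Z$, with derivative $\rho$. So (5) is a contract.

Put $Z_j=a_j-1\ge-1/2$. Since $\Theta_2(a)=(\sqrt a-1)^2/2$, we have $\min\{z^2,|z|\}\le12\,\Theta_2(1+z)$. Hence
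$$\sum_j\mathbb E\min\{Z_j^2,|Z_j|\}\le1/8. \tag{10}$$

Split each $Z_j$ according to whether $Z_j\le1$. The small parts are independent, have non-positive means, and have total variance at most $1/8$. The large parts have total mean at most $1/8$. Thus $\mathbb EZ^+\le\sqrt{1/8}+1/8<1/2$. Since $u\le\sigma(1+\alpha+Z^+)$ and $\mathbb E[c\cdot x]\le L(d)$, the payment bound follows.

For $z\ge-1/2$ we have $e^{-z}\le1-z+\min\{z^2,|z|\}$. Using $\rho^{-\alpha}\le1+e^{-Z}$ and (10),
$$\mathbb E[\rho^{-\alpha}\mid c_j]\le1+e^{1/2}\prod_{k\ne j}\mathbb Ee^{-Z_k}\le1+e^{5/8}<3.\qquad\blacksquare$$

## Appendix C: Proof of Lemma 3

Write $\varepsilon=\varepsilon_n$.

*Payment.* An accepted bundle has $c_k\le(1+\varepsilon)t_{ks}$ for all of its pairs. So the expected payment is at most
$$(1+\varepsilon)\sigma\prod_k\Big(1+\sum_s\frac{d_{ks}}\sigma\,\mathbb E\big[t_{ks}\mathbf 1\{c_k\le(1+\varepsilon)t_{ks}\}-(t_{ks}-c_k)^+\big]\Big).$$
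The inner expectation is at most $C_k((1+\varepsilon)t_{ks})\le2C_k(t_{ks})$. The payment is therefore at most $\frac54\sigma e^{2L(d)/\sigma}\le2\sigma$.

*Rates.* For bundles $T$ that avoid $j$, put
$$\nu(T,c_{-j})=\prod_{(k,s)\in T}\frac{d_{ks}(t_{ks}-c_k)^+}\sigma\prod_{k\notin T,\ k\ne j}\Big(1-\frac{\mathbb ER_k}\sigma\Big).$$
Then $\sum_T\nu(T,c_{-j})=\Lambda_j$. Call $(T,c_{-j})$ *good* if
$$\sum_{k\ne j}\lfloor M\ln a_k\rfloor\le M\ell\qquad\text{and}\qquad\sum_{(k,s)\in T}\Big\lceil\frac{2Mc_k}{\varepsilon t_{ks}}\Big\rceil\le2M. \tag{11}$$
The rounding is needed only in Appendix G. Let $\eta_j$ be the sum of $\nu$ over the good bundles.

Goodness implies $\Lambda_j\le e^{\ell+1}$, which gives the upper bound on $\eta_j$. It also implies $\sum_Tc_k/t_{ks}\le\varepsilon$. Hence $T\cup\{(j,s)\}$ is accepted whenever $c_j\le t_{js}$, and it contributes at least $d_{js}\nu(T,c_{-j})$ to $x_j$. Summing gives $x_j\ge y_j\eta_j$.

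*Mean.* Since $\mathbb E\Lambda_j=1$, weighting the prior by $\nu$ defines a probability law on pairs $(T,c_{-j})$. Under this law the processes are independent, and $\mathbb E\eta_j$ is the probability of being good. A pair is good unless $\Lambda_j>e^\ell$ or $\sum_Tc_k/t_{ks}>\varepsilon/2$.

For the first event, independence under the prior gives
$$\mathbb E\,\Theta_\ell(\Lambda_j)=1-\prod_{k\ne j}\big(1-\mathbb E\,\Theta_\ell(a_k)\big)\le1/100.$$
For $a>e^\ell$ we have $\Theta_\ell(a)\ge(1-1/\ell-1/e)a\ge a/2$. So this event has weighted probability $\mathbb E[\Lambda_j\mathbf 1\{\Lambda_j>e^\ell\}]\le2/100$.

By Markov's inequality and Lemma 1, the second event has weighted probability at most
$$\sum_{k,s}\frac{d_{ks}}\sigma\,\mathbb E\Big[(t_{ks}-c_k)^+\min\Big\{1,\frac{2c_k}{\varepsilon t_{ks}}\Big\}\Big]\le\sum_{k,s}\frac{d_{ks}}\sigma\Big(\frac{2C_k(t_{k,s-1})}\varepsilon+t_{ks}D_{ks}\Big)\le\frac{16L(d)}\sigma.$$
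Thus $\mathbb E\eta_j\ge1-18/100$. $\blacksquare$

## Appendix D: Proof of Theorem 1

*Step 1 is valid.* By Lemma 3, the probabilities (8) sum to at most $\sum_{r\ge1}2\pi_re^{\ell_r+1}<1$. Given $c_{ij}$, the mean of (8) is $\pi_r$. So under truthful reporting the labels have the prescribed law and are independent across sources.

*Step 3 is valid.* Suppose source $i$ reports $c_i$ and the others are truthful. Its expected rate on process $j$ from Step 2 is at most
$$\rho_i\sum_r\Pr(r\mid c_i)\,q_{ij}(s,r)\le\rho_i\,y^0_{ijs}+\sum_{r\ge1}\sum_ny^{r,n}_{ijs}\,\eta^{r,n}_{ij}\le x_{ij}(c_i).$$
So the added rate is non-negative.

*Incentives and payments.* Each source faces exactly its contract in the interim, which gives IC. Its truthful payoff is $u_i(c_i)\ge0$ in every outcome. Lemmas 2 and 3 give the payment bound.

*AoI cost.* We claim that
$$\mathbb E[\rho_i^{-\alpha}\Pr(r\mid c_i)\mid c_{ij}]\le6\pi_r. \tag{12}$$
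For $r=0$ this follows from Lemma 2 and $\pi_0\ge1/2$. For $r\ge1$, the probability is either $\pi_r$ or at most $2\pi_r$ times an average of the functions $\Lambda_{ij}^{r,n}$. These functions have mean one and are non-increasing in $c_{i,-j}$, whereas $\rho_i^{-\alpha}$ is non-decreasing. Harris's inequality [21] says that oppositely monotone functions of independent variables have non-positive covariance. With Lemma 2, this proves (12).

By (2), process $j$ costs at most $\sum_i\mathbb E[\rho_i^{-\alpha}w_{ij}H_j(q_{ij}/w_{ij})]$. Summing over $j$ and applying (12) gives $\mathrm{Age}\le6\mathsf A$. $\blacksquare$

## Appendix E: Proof of Lemma 4

We drop $i$, and also drop $j$ from thresholds and cell probabilities. For a function $v$ and a fixed process $j$, write
$$\partial_sv=v(t_{s-3},c_{-j})-v(t_{s-2},c_{-j}).$$

### 1) An entropy bound for budgets

Let $\psi_s$ take values in $[0,1]$, equal $1$ on $[0,t_{s-3}]$, and vanish beyond $t_s$. By Lemma 1(a),
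$$|(t_s-c)^+-t_s\psi_s(c)|\le128\,c\,\mathbf 1\{c\le t_s\}.$$
So the functions $\hat R_j=\sum_st_sd_{js}\psi_s$ satisfy
$$\sum_j\mathbb E|R_j-\hat R_j|\le128\,L(d). \tag{13}$$

**Lemma 5.** *Let $v\ge0$ be non-increasing on $\mathbb R_+^M$, with mean $B$ and $v\le e^{64\ell}B$. If $t_sd_{js}\le\kappa\,\mathbb E\partial_sv$ for all $j,s$, then $\sigma_\ell(d)\lesssim L(d)+\kappa B$.*

*Proof.* We may assume $B>0$. Put $V_j(z)=\mathbb Ev(z,c_{-j})$. The relative entropy of a law with respect to a product measure is at least the sum of the relative entropies of its marginals. Apply this to the law with density $v/B$, whose marginal densities are $V_j/B$. With (3), we obtain
$$\sum_j\mathbb E\,\Theta_\ell(V_j/B)\le\frac1\ell\,\mathbb E\Big[\frac vB\ln\frac vB\Big]\le64. \tag{14}$$

When $d_{js}>0$, let $\psi_s$ fall from $1$ to $0$ across $[t_{s-3},t_{s-2}]$ as an affine function of $V_j$, and stay at $0$ afterwards. These intervals do not overlap. Hence $0\le\hat R_j\le\kappa V_j$, and both $\hat R_j$ and $\kappa V_j-\hat R_j$ are non-increasing.

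Take $\sigma\ge2(\kappa B+128L(d))$, so that $\mathbb ER_j\le\sigma/2$. Let $X$ and $Y$ be the centered versions of $\hat R_j/\sigma$ and $(\kappa V_j-\hat R_j)/\sigma$. Both $\Theta_\ell'(1+X)$ and $Y$ are non-increasing in $c_j$, so $\mathbb E[\Theta_\ell'(1+X)Y]\ge0$. Using convexity twice,
$$\mathbb E\,\Theta_\ell(1+X)\le\mathbb E\,\Theta_\ell(1+X+Y)\le\frac{\kappa B}\sigma\,\mathbb E\,\Theta_\ell(V_j/B).$$
By (13), (14), and the Lipschitz property,
$$\sum_j\mathbb E\,\Theta_\ell(a_j)\le\big(64\kappa B+256L(d)\big)/\sigma.$$
So a sufficiently large constant multiple of $L(d)+\kappa B$ is a budget. $\square$

### 2) Smoothing the given rates

Extend the interim payoff to $\mathbb R_+^M$ by
$$u(z)=\max\Big\{0,\ \sup_{c'}\big[\bar h(c')-z\cdot x(c')\big]\Big\}.$$
This function is bounded, convex, and non-increasing. By IC and IR it equals the truthful payoff at each type $c$, and has the subgradient $-x(c)$ there. Thus $x_j$ is non-increasing in $c_j$, and $\mathbb E\bar h=\mathbb Eu+\mathbb E[c\cdot x]$.

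Fix $j$ and $c_{-j}$. Let $\bar x_s$ be the mean of $x_j$ given that $c_j$ lies in cell $s$. For $1\le s\le S$ define
$$\xi_s=\frac{D_{s-1}\bar x_{s-1}}{D_{s-1}+D_s},\qquad X_s=\max_{s\le s'\le S}\xi_{s'},\qquad e_s=X_s-X_{s+1},$$
with $\xi_s=0$ when $D_{s-1}=0$, and $X_{S+1}=0$. In words, we spread the rate of each cell over that cell and the next. We need three facts.

*Increments.* Convexity gives $\partial_su\ge(t_{s-2}-t_{s-3})\bar x_{s-1}\ge t_s\bar x_{s-1}/64$ when $D_{s-1}>0$. Since $0\le e_s\le\xi_s$, Lemma 1(c) yields
$$t_se_s\le2^{12-n_s}\,\partial_su. \tag{15}$$

*Sampling cost.* If $D_s>0$, monotonicity gives $X_s\le\xi_s+\bar x_s$. Hence, by Lemma 1(a),
$$\sum_sC(t_s)\,\mathbb Ee_s\le\sum_st_sD_s\,\mathbb EX_s\le\sum_st_s\,\mathbb E[D_{s-1}\bar x_{s-1}+D_s\bar x_s]\le40\,\mathbb E[c_jx_j]. \tag{16}$$

*Distribution.* Fix $\lambda\ge0$ and put $\varphi_s=\mathbb E\min\{X_s,\lambda\}$. Both $X_s$ and $X_{s+1}$ are at least $\xi_{s+1}$. By concavity, for $s<S$,
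$$\mathbb E\big[\min\{x_j,\lambda\}\mathbf 1\{c_j\in\text{cell }s\}\big]\le(D_s+D_{s+1})\,\mathbb E\min\{\xi_{s+1},\lambda\}\le D_s\varphi_s+D_{s+1}\varphi_{s+1}. \tag{17}$$

### 3) Slicing the payoff

Let $\tau_0=0$. For $1\le r\le N+1$, let $\tau_r$ be a quantile with
$$\Pr(u>\tau_r)\le e^{-8\ell_r}\le\Pr(u\ge\tau_r).$$
Define
$$v_r=\min\{(u-\tau_r)^+,\ \tau_{r+1}-\tau_r\}\quad(0\le r\le N),\qquad v_{N+1}=(u-\tau_{N+1})^+.$$
These functions are non-increasing and sum to $u$. Put $B_r=\mathbb Ev_r$. For $r\le N$, the slice $v_r$ is maximal on $\{u\ge\tau_{r+1}\}$. Therefore
$$v_0\le e^{64\ell_0}B_0,\qquad v_r\le e^{16\ell_r}B_r\quad(1\le r\le N). \tag{18}$$
Since $u$ is bounded, $MB_{N+1}\le\mathbb Eu$ for all large $N$. Under the stated condition for finite supports, $B_{N+1}=0$.

Split each increment as $e_s^r=e_s\,\partial_sv_r/\partial_su$, with $0/0=0$, and put $\hat d^{\,r}_{js}=\mathbb Ee^r_s$. By (15) and (16),
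$$t_s\hat d^{\,r}_{js}\le2^{12-n_s}\,\mathbb E\partial_sv_r,\qquad\sum_rL(\hat d^{\,r})\le40\,\mathbb E[c\cdot x]. \tag{19}$$

For $1\le r\le N$ let
$$E_{jr}=\{z\ge0:\ \Pr(u(z,c_{-j})>\tau_r)>e^{-2\ell_r}\}.$$
This is an initial interval, possibly empty. Call the entry $\hat d^{\,r}_{js}$ *exceptional* if $t_{s-3}\in E_{jr}$. We also set $E_{j,N+1}=\mathbb R_+$, so that all of $\hat d^{\,N+1}$ is exceptional.

We now define the schedules. For $1\le r\le N$, let $d^r$ be four times the non-exceptional part of $\hat d^{\,r}$. Let $d^0$ be four times the sum of $\hat d^{\,0}$ and all exceptional parts.

### 4) The payment bound

Lemma 5, (18), and (19) give
$$\sigma_2(\hat d^{\,0})\lesssim L(\hat d^{\,0})+B_0,\qquad\sigma_{\ell_r}(d^{r,n})\lesssim L(d^{r,n})+2^{-n}B_r.$$

For the exceptional part of slice $r$, apply (13) with $\psi_s(c)=\mathbf 1\{c\le t_{s-3}\}$. Telescoping (19) gives
$$\hat R_j(c_j)\le2^{12}\,\mathbb E[v_r\mid c_j]\,\mathbf 1\{c_j\in E_{jr}\}.$$
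By (4), this part has $\sigma_2\lesssim L(\hat d^{\,r})+\mathbb E[v_rY_r]$, where $Y_r=\#\{j:c_j\in E_{jr}\}$.

For the top slice, $\mathbb E[v_{N+1}Y_{N+1}]=MB_{N+1}\le\mathbb Eu$. Now let $1\le r\le N$ and $\ell=\ell_r$. The centered variables $\Pr(u>\tau_r\mid c_j)$ are projections of $\mathbf 1\{u>\tau_r\}$ onto mutually orthogonal subspaces. So their variances sum to at most $e^{-8\ell}$. On $E_{jr}$, the $j$th variable exceeds its mean by at least $e^{-2\ell}/2$. Hence $\mathbb EY_r\le4e^{-4\ell}$.

Since $Y_r$ is a sum of independent indicators, its fifth factorial moment is at most $(\mathbb EY_r)^5$. Thus
$$\mathbb E[Y_r\mathbf 1\{Y_r\ge5\}]\le(\mathbb EY_r)^5/24\le e^{-16\ell}.$$
With (18), this gives $\mathbb E[v_rY_r]\le5B_r$.

Sum these bounds over $r$ and $n$, using subadditivity for $d^0$. We obtain
$$\mathsf P_i\lesssim\mathbb E[c\cdot x]+\mathbb Eu=\mathbb E\bar h.$$

### 5) Domination

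Decompose $X_s=\sum_{s'\ge s}\sum_re^r_{s'}$ according to the schedule to which each term was assigned. The part assigned to $d^r$ has mean $y^r_{js}/4$.

For $r\ge1$, this part is positive only if $u(t_{s'-3},c_{-j})>\tau_r$ for some non-exceptional $s'$. These events are nested, and each has probability at most $e^{-2\ell_r}=\pi_r/2$. Therefore
$$\varphi_s\le\frac{y^0_{js}}4+\sum_{r=1}^N\min\Big\{\frac{y^r_{js}}4,\ \frac{\pi_r\lambda}2\Big\}.$$

Let $Q_s=\sum_r\pi_r\min\{q_j(s,r),\lambda\}$. The cells with $y^0_{js}\ge\lambda$ form an initial segment $s\le s^*$, and on them $Q_s=\lambda$. For $s>s^*$,
$$Q_s\ge\frac{y^0_{js}}2+\sum_{r=1}^N\min\Big\{\frac{y^r_{js}}2,\ \pi_r\lambda\Big\}\ge2\varphi_s.$$
Applying (17) to the cells $s>s^*$ gives
$$\mathbb E\min\{x_j,\lambda\}\le\lambda\sum_{s\le s^*}D_s+2\sum_{s>s^*}D_s\varphi_s\le\sum_sD_sQ_s.$$
This is (9). $\blacksquare$

## Appendix F: Proof of Theorem 2

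Take the schedules from Lemma 4. It remains to construct the reduced forms.

We use Strassen's theorem [19] in the following form [20, Section 4.A]. If bounded non-negative variables satisfy $\mathbb E\min\{X,\lambda\}\le\mathbb E\min\{Y,\lambda\}$ for all $\lambda\ge0$, then they can be coupled so that $\mathbb E[X\mid Y]\le Y$.

Fix $j$. By (9), the theorem applies to $X=x_{ij}(c_i)$ and $Y=q_{ij}(\theta_{ij})$. Draw $c_i$ given $X$ and $\theta_{ij}$ given $Y$, using independent randomness. Then
$$\mathbb E[x_{ij}(c_i)\mid\theta_{ij}]\le q_{ij}(\theta_{ij}).$$
Do this independently for all sources.

Run $m$ on $c$, and let $F=\sum_if_{ij}$. Pick source $i$ with probability $f_{ij}/F$, or uniformly if $F=0$. The conditional law of the picked source given the labels is a selection rule. Let $w_j$ be its reduced form. We have
$$\mathbb E[F\,\mathbf 1\{i\text{ picked}\}\mid\theta_{ij}]=\mathbb E[f_{ij}\mid\theta_{ij}]\le q_{ij}(\theta_{ij}).$$
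Jensen's inequality and the monotonicity of $H_j$ give
$$\mathbb EH_j(F)=\sum_i\mathbb E[H_j(F)\mathbf 1\{i\text{ picked}\}]\ge\sum_i\mathbb E_\theta\big[w_{ij}H_j(q_{ij}/w_{ij})\big]. \tag{20}$$
Summing over $j$ shows $\mathsf A\le\mathrm{Age}(m)$. The remaining claims follow from Theorem 1. $\blacksquare$

## Appendix G: Proof of Theorem 3

Here "exponential" means $2$ raised to a polynomial in the input length. We take $\underline c$ and $\bar c$ to be the extreme support points.

*Size.* We have $S=O(1+\log(\bar c/\underline c))$. Each class $n_s$ is polynomially bounded, because the positive values of $C$ lie in an exponential range. By Lemma 4, a logarithmic $N$ suffices. So (7) has polynomial size, and its budgets can be evaluated by bisection.

For independent agents with finitely many types, single-item reduced forms admit polynomial-time separation and implementation [17], [18]. The polytope $\mathcal W_j$ is the face on which the item is always allocated.

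*Solving the program.* Every IR mechanism costs at least $\sum_j\min\{H_j(1),\underline c\}$. By Theorem 1, the value of (7) is therefore at least inverse exponential. It is at most exponential, since one source can always supply rate $1$.

Entries of a schedule with $C_j(t_{js})=0$ have no effect and can be deleted. The others can be exponentially bounded, because $\sigma_\ell(d)\ge100L(d)$. We may also require each $d^0_{ijS}$ to exceed a suitable inverse exponential. By subadditivity this changes the value negligibly, and by (2) it makes the objective exponentially bounded. The ellipsoid method [23] then finds a feasible point within a factor $2$ of the optimum. Theorems 1 and 2 give the guarantee.

*Running the mechanism.* The weight $\nu$ is a product over processes, and (11) tests two integer sums of polynomial range. Dynamic programming over the processes therefore computes $\eta_j(c_{-j})$ and $\mathbb E\eta_j$ exactly.

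The only remaining large sums are $u$ and $x_j-y_j\eta_j$ for the bundle contracts. By Appendix C, each has the form $\sum_T\omega(T)\zeta(T,c)$ with an explicit $\zeta\ge0$. Sample one bundle with probability proportional to $\omega$, which takes one independent draw per process. Replace the sum by $\zeta(T,c)\sum_{T'}\omega(T')$, where the total weight is an explicit product.

These estimates are unbiased and non-negative, and they enter only Steps 3 and 4. So interim rates and payments are unchanged, ex post IR still holds, and the AoI bound from Step 2 is unaffected. $\blacksquare$

## Appendix H: Proof of Theorem 4

Let $g_j(\Delta)=(1+\alpha)\Delta^\alpha$. Each cost equals $1$ with probability $1/M$, and equals $\underline c=M^{-2-2/\alpha}$ otherwise.

*Upper bound.* When $N=0$, the proofs of Lemma 2 and Theorem 1 work for any thresholds. On each process, offer rate $1/(2M)$ at price $1$ and rate $M^{2/\alpha}$ at price $\underline c$. Then
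$$L(d)\le3/M,\qquad\mathbb ER_j\le1/(2M),\qquad\sum_j\mathbb E|R_j-\mathbb ER_j|\le1/M.$$
So $300/M$ is a 2-budget.

Pick the cheaper source, breaking ties uniformly. The ratio $q/w$ equals $1$ for a high cost and is at least $M^{2/\alpha}$ for a low cost. Hence $\mathsf A\le2/M$, and Theorem 1 gives $J^*\lesssim(1+\alpha)/M$.

*Dominant strategies.* Let $o$ be the type whose costs are all low, and $o_j$ the type whose only high cost is on process $j$. Their probabilities are at least $1/4$ and $1/(4M)$. Let $F_j$ be the expected total rate on process $j$ at the profile $(o_j,o_j)$.

At the profile $(o,o_j)$, source 1 can report $o_j$. By ex post IR for that report, it then earns at least half of its share of $F_j$. The same holds for source 2 at $(o_j,o)$. So the payments at these two profiles total at least $F_j/2$. Expected payments are non-negative at all profiles. With Jensen's inequality,
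$$J\ge\frac1{32}\sum_j\Big(\frac{F_j^{-\alpha}}{M^2}+\frac{F_j}M\Big)\ge\frac1{32}\,M^{-1/(1+\alpha)}. \tag{21}$$
The last step follows by comparing each $F_j$ with $M^{-1/(1+\alpha)}$.

*Separate mechanisms.* Let $F_j$ be the expected total rate when both costs for process $j$ are high. The AoI cost of that process is at least $F_j^{-\alpha}/M^2$. A low type has probability at least $1/2$ and can report a high cost. So the two expected rents total at least $F_j/(4M)$, and (21) holds again. $\blacksquare$

## Appendix I: Proof of Corollary 1

Comparing second derivatives gives $\Theta_2\le\ell\,\Theta_\ell$ on $[1/2,\infty)$. By convexity, $\Theta_2(1+z/\ell)\le\Theta_\ell(1+z)$ for $z\ge-1/2$. Hence $\sigma_2(d)\le\ell\,\sigma_\ell(d)$.

Take a feasible point of (7). Let $N_0\le N$ be the least index with $\sum_{r>N_0}\pi_r\le1/(2I)$, so that $\ell_{N_0}\lesssim\ln(2I)$. The schedules $d_i'=2\sum_{r\le N_0}d_i^r$ then satisfy $\sum_i\sigma_2(d_i')\lesssim\ln(2I)\,\mathsf P$.

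For each process, draw the labels, pick a source according to $w_j$, and let it update at rate $q/w$. Condition this experiment on all $I$ layers being at most $N_0$. That event is independent of the cells and has probability at least $1/2$. So the total AoI cost is at most $2\mathsf A$. The expected rate of source $i$ given its cell $s$ is at most
$$2\sum_{r\le N_0}\pi_r\,q_{ij}(s,r)\le y'_{ijs}.$$
The argument of (20), with cells as labels, gives a feasible point with $N=0$ and AoI term at most $2\mathsf A$. Theorems 1 and 2 finish the proof. $\blacksquare$
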